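# Uncorrelated Rough Disturbances Make a Payload Tethered to Multiple UAVs Observable from Odometry Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—A bar carried by two drones is known to be unobservable from their odometry, in the linearized sense at equilibrium, once three of its four lumped disturbances are unknown constants. We prove that fluctuations of the disturbances make the pose observable, even when all four are present. The payload is a bar on two taut inextensible cables, or a rigid body on three or more with non-collinear hooks, and no hook is at the center of mass. Thrusts are Lipschitz in time. The fine-scale increments of the disturbances are uncorrelated between sources and have constant covariation, positive definite on each drone. Independent random walks are an example. Under these assumptions, the position record of one drone on any time interval determines the position of its hook globally. No probing is needed, nor any knowledge of thrusts, masses, inertia, cable lengths, or disturbance statistics. We then consider random-walk disturbances on all channels, bounded thrust rates, and white odometry noise of level $\varepsilon$, near a nondegenerate configuration. For isotropic drone disturbances and known cable lengths, an explicit onboard filter has error $O(\varepsilon^{5/24})$. For the bar, and for rigid bodies with at most five drones, no estimator has a better order.

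## I. Introduction

### A. Motivation

A team of unmanned aerial vehicles (UAVs) can steer both the position and the attitude of a cable-suspended payload. Accurate steering requires the payload pose, and instrumenting every payload is costly. Xu et al. [1] therefore asked whether the drones' odometry determines the pose under multi-source disturbances.

For a bar with constant disturbances, they showed that the model linearized at equilibrium is observable under mild conditions when at most two of the four lumped disturbances act. It is unobservable when three or four act. The difficulty is that a drone feels only the sum of its cable force and its disturbance, so a tilted cable resembles a lateral bias.

Real disturbances fluctuate, and the filter in [1] itself models those on the drones as random walks. One might expect this to make estimation harder. However, a taut cable transmits fast force fluctuations only along its own direction. The second-order statistics of a drone's acceleration therefore depend on that direction, and a slowly varying bias does not change them. This paper shows that they suffice to locate the hook.

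### B. Related Works

Existing estimators without payload sensors rely on a force or pendulum model. Sun et al. [2] obtain cable directions by subtracting identified thrust and drag models from accelerometer readings. Xie et al. [3] study two robots and a point mass, with a numerical observability analysis that excludes uncertainty.

For one drone, Nascimento et al. [4] use an extended Kalman filter with known parameters and report a loss of observability at hover. Taki and Umemoto [5] dispense with payload parameters, but use the vehicle mass, a thrust curve, and the payload's oscillation. The closest observability result is [1]. General unknown-input theory [6] allows arbitrary inputs and does not use their statistical structure.

Several of our tools come from other fields. Quadratic variation is a known source of additional measurements in nonlinear filtering [7], and ambient noise is used for passive sensing in acoustics [8]. Van Handel [9] studies when filtering errors vanish with the measurement noise. We use pathwise covariation in the manner of Föllmer [10], and Lemma 4 adapts an argument of Norris [11] and Friz and Shekhar [12]. The filter uses pre-averaging [13], and related lower bounds for volatility estimation appear in [14].

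These works do not show that the covariation of a tethered drone can be inverted. That is the main difficulty here, because the covariation also depends on an unknown noise covariance and on the unobserved remainder of the system.

### C. Contributions

- **Global observability (Theorem 1).** Consider the taut-cable systems of Section II with Lipschitz thrusts and uncorrelated disturbances of constant covariation, positive definite on the drones. Each drone's own acceleration determines the direction and length of its cable, with all parameters unknown. There are no exceptional parameter values or maneuvers.
- **A decentralized filter (Theorem 2(a)).** Suppose the disturbances are random walks, the thrust rates are bounded, and the drone's own disturbance is isotropic. Near a nondegenerate configuration, a filter that knows only the cable length locates the hook with error $O(\varepsilon^{5/24})$ under odometry noise $\varepsilon$.
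- **A matching limit (Theorem 2(b)).** In the same local random-walk setting, with at most five cables whose wrenches are independent, this order is optimal. The bound applies even to centralized estimators that know all parameters and the initial state.

## II. Problem Formulation

This section presents the multibody model, the class of disturbances, and the estimation problem.

### A. Nominal Model

We use a north-east-down frame with basis $e_1,e_2,e_3$, and write $b^\times$ for the cross-product matrix of $b$. Drone $i\in\{1,\dots,n\}$ has mass $m_i$, position $p_i$, velocity $v_i$, and thrust $u_i$. As in [1], its attitude loop is omitted. The payload has mass $m_0$, center of mass (CoM) $p_0$, velocity $v_0$, angular velocity $\omega_0$, and pose $x\in\mathcal X$.

Cable $i$ is massless, taut, and of fixed length $l_i>0$. It joins $p_i$ to the hook $a_i=p_0+b_i(x)$. Its *cable vector* is
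$$r_i=a_i-p_i=l_iq_i,\qquad q_i\in\mathsf S^2 .$$

Two payloads are considered. For each, $K$ denotes the inverse inertia and $B$ the input matrix of the torque disturbance.

- **The bar of [1].** Here $n=2$, $\mathcal X=\mathbb R^3\times\mathsf S^2$, and the bar axis is $q_0$. We have $b_1=\rho_1q_0$ and $b_2=-\rho_2q_0$ with $\rho_i>0$, together with $K=(I-q_0q_0^\top)/J_0$ and $B=q_0^\times$.
- **A rigid body.** Here $n\ge3$ and $\mathcal X=\mathbb R^3\times\mathsf{SO}(3)$. The hooks are not all collinear, and none is at the CoM. For attitude $R$ and inertia $J_0\succ0$, we have $K=RJ_0^{-1}R^\top$ and $B=I$.

The configuration $\xi=(x,q_1,\dots,q_n)$ lies in the connected real-analytic manifold $\mathcal Q=\mathcal X\times(\mathsf S^2)^n$.

### B. Disturbance Analysis

Every drone is subject to a force $d_{p_i}$. The payload is subject to a force $d_{p_0}$ and a torque $Bd_{q_0}$. The dynamics are
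$$
\begin{aligned}
m_i\dot v_i&=u_i+m_ige_3+d_{p_i}+T_iq_i,\\
m_0\dot v_0&=m_0ge_3+d_{p_0}-\textstyle\sum_iT_iq_i,\\
\dot\omega_0&=K\big(Bd_{q_0}-\textstyle\sum_iT_i\,b_i\times q_i\big)+G(x,\omega_0),
\end{aligned}\tag{1}
$$
where the gyroscopic term $G$ vanishes for the bar. The tensions $T_i$ are determined by the constraints
$$q_i^\top(\ddot a_i-\dot v_i)=-l_i\|\dot q_i\|^2.\tag{2}$$
With $d=(d_{p_1},\dots,d_{p_n},d_{p_0},d_{q_0})$, the model in an analytic chart reads
$$\ddot\xi=F(\xi,\dot\xi,u)+\Lambda(\xi)d.\tag{3}$$
Here $F$ is analytic, and the columns of $\Lambda$ are analytic vector fields on $\mathcal Q$.

To describe fine-scale fluctuations, fix weights $c_k>0$ with $2^{-k}c_k\to0$, and put $D_kf(t)=f(t+2^{-k})-f(t)$. For continuous signals $f_1,f_2$ and a continuous matrix function $M$, we write $\langle f_1,f_2\rangle=M$ if
$$c_k\sum_{t\in J\cap2^{-k}\mathbb Z}D_kf_1(t)\,D_kf_2(t)^\top\longrightarrow\int_JM(t)\,dt\tag{4}$$
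for every compact subinterval $J$. We call $M$ the *covariation*.

**Assumption 1.** The thrusts are locally Lipschitz in time. The disturbance $d$ is continuous and, for some weights, has constant covariation
$$\langle d,d\rangle=\Sigma=\mathrm{blkdiag}(m_1^2S_1,\dots,m_n^2S_n,\Sigma_p,\Sigma_q),$$
where $S_i\succ0$ and $\Sigma_p,\Sigma_q\succeq0$.

**Remark 1.** The assumption concerns a single path. It holds almost surely if $d$ is $\Sigma^{1/2}$ times a standard fractional Brownian motion of index $H\in(0,1)$, with $c_k=2^{k(2H-1)}$ (cf. [15]). Indeed, the means in (4) converge and the variances decay geometrically. The Borel–Cantelli lemma gives (4) for rational endpoints, and monotonicity extends it to all intervals. Random walks correspond to $H=1/2$, and Kolmogorov scaling to $H=1/3$.

Any locally Lipschitz signal can be added to $d$ without changing $\Sigma$. This covers biases of any size, smooth common gusts, and drag, downwash, or thrust errors that are Lipschitz functions of the state and thrust. The payload disturbances may be rough, Lipschitz, or absent.

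### C. Problem Statement

A solution of (1) and (2) that satisfies Assumption 1 on an open time interval is called an *admissible motion*. We ask whether two admissible motions can have the same odometry but different hook positions. They may belong to systems with different payloads, numbers of drones, parameters, thrusts, and disturbance statistics.

Some restriction on the disturbances is unavoidable. Given the drones' motion, choose any $C^2$ payload motion compatible with the cable lengths, and any positive continuous tensions. Then (1) defines continuous disturbances that produce this motion.

## III. Observability Analysis

In this section we compute the covariation seen by one drone. We then show that the disturbances keep the motion from satisfying any nontrivial analytic equation, and use this fact to invert the covariation.

### A. Model Fundamentals

Write $f_1\simeq f_2$ if $f_1-f_2$ is locally Lipschitz in time. Along an admissible motion $\xi$ is $C^2$, so every smooth function of $(\xi,\dot\xi,u)$ is locally Lipschitz.

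**Lemma 1.** *If $f_j\simeq M_jd$ for locally Lipschitz matrices $M_j(t)$, $j=1,2$, then $\langle f_1,f_2\rangle=M_1\Sigma M_2^\top$.*

*Proof.* On compact intervals, $D_kf_j=M_jD_kd+O(2^{-k})$. The remainders contribute nothing to the limit (4), by the Cauchy–Schwarz inequality and $2^{-k}c_k\to0$. For the main term, approximate $M_j$ uniformly by step functions and use the boundedness of $c_k\sum\|D_kd\|^2$. ∎

By (1), the hook accelerations satisfy
$$
\begin{gathered}
\ddot a_i\simeq\eta_i-\sum_jT_jW_{ij}q_j,\\
W_{ij}=\frac I{m_0}+b_i^\times K(b_j^\times)^\top,\qquad
\eta_i=\frac{d_{p_0}}{m_0}-b_i^\times KBd_{q_0}.
\end{gathered}\tag{5}
$$
Substitution into (2) gives
$$\sum_j\Gamma_{ij}T_j\simeq q_i^\top\Big(\eta_i-\frac{d_{p_i}}{m_i}\Big),\qquad \Gamma=\mathrm{diag}(1/m_i)+[q_i^\top W_{ij}q_j]\succ0.\tag{6}$$

Now single out one drone, relabel it as drone 1, and drop its index from $m,l,a,v,q,r,T,S$. The payload and the other drones form a mechanical system with configuration $y=(x,q_2,\dots,q_n)$. Under a force $f$ at hook 1, that system responds with
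$$\ddot a\simeq\eta+W(y)f .$$
Here $W(y)\succeq0$ is its symmetric inverse inertia at the hook. The signal $\eta$ is linear in the disturbances other than $d_{p_1}$, with coefficients analytic in $y$.

Let $N(y)=\langle\eta,\eta\rangle$. Both $W$ and $N$ are analytic, and neither depends on $q$. Define
$$\alpha=q^\top(I+mW)q\ge1,\qquad\beta=q^\top(S+N)q.$$

**Lemma 2.** *The covariation $C=\langle\dot v,\dot v\rangle$ is the analytic function of $\xi$ given by*
$$C=S+qz^\top+zq^\top,\qquad z=-\frac{Sq}{\alpha}+\frac{\beta q}{2\alpha^2}.\tag{7}$$
*Moreover, at every time,*
$$\langle\ddot r,\dot v\rangle\,\nu=-S\nu\qquad\text{for all }\nu\perp q,\,Sq.\tag{8}$$

*Proof.* Put $\bar d=d_{p_1}/m$. We have $\dot v\simeq\bar d+Tq/m$ and $\ddot a\simeq\eta-TWq$. Hence (2) gives
$$T/m\simeq q^\top(\eta-\bar d)/\alpha.$$
Since $\langle\bar d,\bar d\rangle=S$ and $\langle\eta,\bar d\rangle=0$, Lemma 1 yields (7).

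For $\nu\perp q$ we have $\langle\ddot r,\dot v\rangle\nu=\langle\ddot r,\bar d\rangle\nu$. Also $\ddot r\simeq\eta-\bar d-(I+mW)q\,T/m$, so
$$\langle\ddot r,\bar d\rangle=-S+(I+mW)qq^\top S/\alpha .$$
Applying this to $\nu\perp Sq$ proves (8). ∎

The next lemma prevents the rest of the system from cancelling the cable's effect on $C$. It is proved in Appendix A.

**Lemma 3.**

*(a) For every unit vector $q$, the function $y\mapsto q^\top W(y)q$ is nonconstant.*

*(b) If $N(y)-cW(y)$ is independent of $y$ for some $c\in\mathbb R$, then it is zero.*

Since $\beta-c\alpha=q^\top(S-cI+N-cmW)q$, part (b) gives
$$\beta-c\alpha\equiv0\ \text{ on }\mathcal Q\quad\Longrightarrow\quad S=cI.\tag{9}$$

### B. Excitation by the Disturbances

**Lemma 4.** *If an analytic function on $\mathcal Q$ vanishes along an admissible motion on some open time interval, then it vanishes on all of $\mathcal Q$.*

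*Proof.* Let $\mathcal I$ be the ideal of analytic functions that vanish along the motion on that interval. Let $\mathcal V$ be the set of analytic vector fields that map $\mathcal I$ into itself. It is closed under sums, multiplication by analytic functions, and Lie brackets.

For $f\in\mathcal I$, two time derivatives and (3) give $0\simeq(\mathrm df\,\Lambda)d$. By Lemma 1, $(\mathrm df\,\Lambda)\Sigma(\mathrm df\,\Lambda)^\top=0$ along the motion. Since every $S_j$ is positive definite, the columns of $\Lambda$ belonging to forces on the drones lie in $\mathcal V$. Thus $\mathcal V$ contains the acceleration response to any drone forces that depend analytically on $\xi$.

By (6), a force on drone $j$ perpendicular to $q_j$ changes no tension, so it accelerates only $q_j$. Hence $\mathcal V$ contains the field $Z_{jk}$ that moves only $q_j$, with velocity $(I-q_jq_j^\top)e_k$. It therefore contains every analytic field tangent to the sphere factors.

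Let $E_{jk}$ be the field on $\mathcal X$ giving the response of the free payload to the force $e_k$ at hook $j$. By (6), applying the force $-m_i\Gamma_{ij}q_i$ to each drone $i$ raises $T_j$ by one and leaves the other tensions unchanged. Subtracting the sphere components of this response shows that
$$\bar E_j=\sum_k(e_k^\top q_j)E_{jk}\in\mathcal V.$$
Since $[Z_{jk},\bar E_j]=E_{jk}-(e_k^\top q_j)\bar E_j$, every $E_{jk}$ lies in $\mathcal V$.

For both payloads the $E_{jk}$ span $T\mathcal X$, because no nonzero payload velocity leaves all hooks at rest. So $\mathcal V$ spans $T\mathcal Q$ everywhere. At a point of the motion, all iterated derivatives of $f\in\mathcal I$ along $\mathcal V$ vanish. The Taylor series of $f$ is therefore zero there, and $f\equiv0$ by connectedness. ∎

In particular, given finitely many nonzero analytic functions, every time interval has a subinterval on which none of them vanishes.

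### C. Global Observability

**Theorem 1.** *Consider two admissible motions on the same open interval, possibly of different systems. Select one drone in each, and mark the quantities of the second by primes. If $\dot v-\dot v'$ is locally Lipschitz, then $r=r'$ throughout the interval. In particular, $p=p'$ implies $a=a'$.*

*Proof.* By symmetry, assume $l'\le l$. By (7), $C$ is positive definite on $q^\perp$, so it has positive trace, and the same holds for $C'$. Apply Lemma 1 to $\dot v$ in each system. The two limits in (4) show that $c_k'/c_k$ has a finite positive limit. After rescaling $\Sigma'$, we may use the same weights for both motions. Then, at all times,
$$S+qz^\top+zq^\top=C=S'+q'z'^\top+z'q'^\top.\tag{10}$$
By continuity, it suffices to find a subinterval with $r=r'$ inside any given interval.

**Step 1: the matrix $\Delta=S-S'$ has rank at most one.**

By (10), $\det(C-S')=0$ along the first motion. By Lemma 4, this holds on all of $\mathcal Q$. Let $A=\operatorname{adj}\Delta$. Substituting (7) into
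$$\det(\Delta+qz^\top+zq^\top)=\det\Delta+2q^\top Az-(q\times z)^\top\Delta(q\times z)$$
gives, for every unit $q$ and every $y$,
$$\alpha^2\det\Delta-2\alpha\,q^\top ASq+\beta\,q^\top Aq=(q\times Sq)^\top\Delta(q\times Sq).\tag{11}$$

*Suppose $\Delta$ has rank three.* At any time, choose $\nu\ne0$ perpendicular to both cable directions. Then (10) gives $\nu^\top\Delta\nu=0$. Evaluate (11) at $q=\Delta\nu/\|\Delta\nu\|$, for which $q^\top Aq=0$. The continuous function $y\mapsto\alpha$ then satisfies a fixed quadratic equation with nonzero leading coefficient. It is therefore constant, contrary to Lemma 3(a).

*Suppose $\Delta$ has rank two.* Then $A=c\,ww^\top$, where $c\neq0$ and $w$ is a unit null vector of $\Delta$. For $q\perp w$, (11) becomes
$$0=(w^\top Sq)^2\,(q\times w)^\top\Delta(q\times w).$$
The last factor is a nonzero quadratic form on $w^\perp$. Hence $w^\top Sq$ vanishes on $w^\perp$, that is, $Sw=sw$ for some $s>0$. Now (11) reads
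$$c\,(w^\top q)^2\;q^\top(S-2sI+N-2smW)q=(q\times Sq)^\top\Delta(q\times Sq).$$
The right side does not depend on $y$. So $N-2smW$ is constant, and it is zero by Lemma 3(b). Taking $q=w$ gives $-cs=0$, a contradiction.

Thus $\Delta=c\,ee^\top$ for a scalar $c$ and a unit vector $e$. If $c\ne0$, then (11) gives $e^\top(q\times Sq)=0$ for all $q$. This means that $S$ commutes with $e^\times$, so $S$ is invariant under rotations about $e$. Two cases remain:

1. $S=S'$ has three distinct eigenvalues.
2. $S=sI+\kappa ee^\top$ and $S'=sI+\kappa'ee^\top$ for a unit vector $e$. The scalars $\kappa,\kappa'$ may be equal or zero.

**Step 2: distinct eigenvalues.**

By Lemma 4, pass to a subinterval on which $q$ is perpendicular to no eigenvector of $S$. Then $q$ and $z$ are independent. So $C-S$ has rank two, with kernel spanned by $\nu=q\times Sq$.

By (10), $q'$ and $z'$ are also independent and perpendicular to $\nu$. By (7), both $q$ and $q'$ are then perpendicular to $\nu$ and $S\nu$. These two vectors are independent, since otherwise $\nu$ would be an eigenvector perpendicular to $q$.

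Hence $q'=\pm q$, and by continuity $r'=cr$ for a constant $c$. Applying (8) to both motions gives $-S\nu=-cS\nu$. Therefore $r'=r$.

**Step 3: a common axis, transverse components.**

Let $P=I-ee^\top$ and $\zeta=e^\top r$, and define
$$\mu=\frac{\beta-2s\alpha}{2\alpha^2l^2},\qquad\lambda=\frac{\kappa}{\alpha l^2},\qquad\Phi=2\mu-\lambda=\frac{\beta-(2s+\kappa)\alpha}{\alpha^2l^2}.$$
Equation (7) becomes
$$C-S=r\tilde z^\top+\tilde zr^\top,\qquad\tilde z=\mu r-\lambda\zeta e.\tag{12}$$
The eigenvalues $s$ and $s+\kappa$ of $S$ are positive, so $S$ equals neither $2sI$ nor $(2s+\kappa)I$. By (9), neither $\mu$ nor $\Phi$ vanishes identically on $\mathcal Q$. Pass to a subinterval on which $\mu$, $\zeta$, and $Pr$ never vanish.

Projecting (12) and its primed version gives
$$\mu(Pr)(Pr)^\top=\mu'(Pr')(Pr')^\top.$$
So $Pr'=c(t)Pr$ for a nonzero scalar $c(t)$. Put $\nu=e\times r$ and $\nu'=e\times r'=c\nu$. Differentiating $\det(e,r,r')=0$ twice gives
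$$\nu^\top\ddot r'\simeq\nu'^\top\ddot r .$$
Take the covariation of both sides with $\dot v\simeq\dot v'$, and apply the result to $\nu$. This vector is perpendicular to $q,Sq,q',S'q'$, and $S\nu=S'\nu=s\nu$. By (8), $-s\|\nu\|^2=-cs\|\nu\|^2$. Thus $c=1$, and $r'=r+\delta e$ for a continuous scalar $\delta(t)$.

**Step 4: a common axis, axial component.**

Let $L=l'^2-l^2\le0$. Comparing the lengths of $r$ and $r'$ gives
$$\delta^2+2\delta\zeta=L.\tag{13}$$
The vector $w=(\zeta+\delta)Pr-\|Pr\|^2e$ is perpendicular to $r'$, so $w^\top(C-S')w=0$. Using (12) and dividing by $\|Pr\|^4$, we obtain
$$2\delta(\mu\delta+\lambda\zeta)=\kappa'-\kappa.$$
Together with (13), this gives
$$\Phi\,\delta^2=\Psi,\qquad\Psi:=\kappa'-\kappa-\lambda L.\tag{14}$$
Eliminating $\delta$ between (13) and (14) yields
$$\big(\Psi-(L+2\zeta^2)\Phi\big)^2=4\Phi^2\zeta^2(\zeta^2+L).$$
Both sides are analytic on $\mathcal Q$, so the identity holds everywhere by Lemma 4.

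If $L<0$, the identity forces $\Phi=0$ on the nonempty open set $0<\zeta^2<-L$. This is impossible because $\Phi\not\equiv0$. Hence $L=0$.

By (13) and continuity, either $\delta=0$ or $\delta=-2\zeta$ throughout the subinterval. In the second case, (14) and Lemma 4 give $4\Phi\zeta^2=\kappa'-\kappa$ on $\mathcal Q$. Setting $\zeta=0$ shows that $\kappa'=\kappa$, and then $\Phi\equiv0$, a contradiction. Hence $\delta=0$ and $r'=r$. ∎

**Corollary 1.** *Among admissible motions, and given the locations of the hooks on the payload, the payload pose and velocity on any open interval are determined by drone positions on that interval. The two drones suffice for the bar. Any three drones with non-collinear hooks suffice for a rigid body.*

*Proof.* Theorem 1 determines the trajectories of these hooks, and they determine the pose. ∎

**Remark 2.** Constant disturbances have zero covariation, so Theorem 1 does not contradict [1]. Under Assumption 1, a false pose can still be explained by some disturbances, as in Section II-C. Theorem 1 shows that those disturbances cannot themselves satisfy the assumption.

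**Remark 3.** The tensions remain unobservable. Adding a constant to $T_i$ can be offset in (1) by Lipschitz changes of $d_{p_i}$, $d_{p_0}$, and $d_{q_0}$. These changes preserve both the motion and Assumption 1.

## IV. Covariation-Based Filter Design

Theorem 1 concerns exact data. This section adds measurement noise, constructs a causal filter, and determines the best possible order of the error.

### A. Measurement Model

Let all disturbances be random walks, and let the drones measure their positions and velocities:
$$d(t)=d(0)+\Sigma^{1/2}\mathsf w(t),\qquad Y(t)=\int_0^t(p,v)\,ds+\varepsilon\,\mathsf n(t).\tag{15}$$
In this section and Appendices B–D, $p$ and $v$ stack all drones. The matrix $\Sigma$ has the form in Assumption 1 and is positive definite. The standard Brownian motions $\mathsf w,\mathsf n$ and the initial value of the state $(\xi,\dot\xi,d,u)$ are independent.

A *controller* is a measurable causal law $\dot u(t)=\mathcal U(t,Y)$ that is Lipschitz in the path $Y$, in the supremum norm and uniformly in $t$. It may depend on $\varepsilon$, but $\|\mathcal U\|$ must obey a fixed bound.

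Fix a time $t_0>0$ and a configuration $\xi^*$. Let $\mathcal K$ be a compact set of states with positive tensions and with configurations in a sufficiently small neighborhood of $\xi^*$. Let $\mathcal E$ be the event that the state stays in $\mathcal K$ during $[0,t_0]$. For a fixed initial state in the interior of $\mathcal K$, $\mathbb P(\mathcal E)\to1$ as $t_0\to0$, uniformly in $\varepsilon$ and the controller.

### B. The Filter

Suppose $S_i=s_iI$. Then (7), applied to drone $i$, reduces to
$$C_i=s_iI+\vartheta_iq_iq_i^\top,\qquad\vartheta_i=(\beta_i-2s_i\alpha_i)/\alpha_i^2.\tag{16}$$
By (9), $\vartheta_i\ne0$ on an open dense set of configurations. On that set the cable lies along the eigenvector of the simple eigenvalue.

Choose
$$h=\varepsilon^{1/2},\qquad\tau=h^{1/6},\qquad M=\lfloor\tau/h\rfloor,\qquad t_k=t_0-kh .$$
Let $\phi\in C^2(\mathbb R)$ be supported in $[0,1]$, with $\int\phi^2=1$. Let $(w_k)_{k=1}^M$ be the least-norm solution of
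$$\sum_kw_k=1,\qquad\sum_kkw_k=\sum_kk^2w_k=0.$$
From its own position and velocity channels $Y_i^p,Y_i^v$, drone $i$ computes
$$Z_k=h^{-5/2}\int_{t_k}^{t_k+h}\phi''\Big(\frac{t-t_k}h\Big)\,dY_i^v(t),\qquad\hat C=\sum_{k=1}^Mw_kZ_kZ_k^\top.$$
Let $\hat q_i$ be a unit eigenvector of $\hat C$ for the eigenvalue farthest from the median eigenvalue, signed so that $e_3^\top\hat q_i\ge0$. The hook estimate is
$$\hat a_i=\frac{Y_i^p(t_0)-Y_i^p(t_0-h)}h+l_i\hat q_i.\tag{17}$$
The only model parameter used is $l_i$.

### C. Optimal Accuracy

**Theorem 2.** *In the setting of Section IV-A, the following hold. The constants and the thresholds on $\varepsilon$ do not depend on the controller, the estimator, or the initial law.*

*(a) Suppose $S_i=s_iI$, and that $e_3^\top q_i>0$ and $\vartheta_i\neq0$ at $\xi^*$. There is $c>0$ such that, for all small $\varepsilon$, the filter (17) satisfies*
$$\Big(\mathbb E\big[\|\hat a_i-a_i(t_0)\|^2\,\mathbf 1_{\mathcal E}\big]\Big)^{1/2}\le c\,\varepsilon^{5/24}.$$

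*(b) Suppose $n<\dim\mathcal X$, and that the cable wrenches $(q_i,b_i\times q_i)$ are linearly independent at $\xi^*$. For every $\gamma>0$ there is $c_\gamma>0$ such that, for all small $\varepsilon$, every estimator satisfies*
$$\mathbb P\Big(\mathcal E\cap\big\{\max_i\|\hat a_i-a_i(t_0)\|\le c_\gamma\,\varepsilon^{5/24}\big\}\Big)\le\gamma .$$
*The estimator may use all of $Y$ on $[0,t_0]$, the initial state, and all parameters.*

The proof is given in Appendices B–D. The condition $n<\dim\mathcal X$ covers the bar and rigid bodies with three to five drones.

**Example.** Take the simulation parameters of [1]: $m_0=0.445$, $J_0=0.148$, $m_i=0.9$, and $\rho_i=l_i=1$, in SI units. Let all four disturbances be random walks with $\Sigma=0.1I$. For a horizontal bar on vertical cables, formula (18) below gives
$$s_i\approx0.123,\qquad\alpha_i\approx7.29,\qquad\beta_i\approx2.61,\qquad\vartheta_i\approx0.015.$$
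Both parts of Theorem 2 therefore apply at ordinary hover. By comparison, the linearized model of [1] with four disturbances has observability rank 19 out of 24.

**Remark 4.** The optimal rate is slow: halving the error requires reducing $\varepsilon$ by a factor of about 28. Both theorems also use the inextensible-cable model at fine time scales. They make no claim about elastic or slack cables.

## V. Conclusion

Multi-source disturbances can reveal the payload pose. With taut inextensible cables and Lipschitz thrusts, uncorrelated disturbances of constant covariation, positive definite on the drones, let each drone locate its own hook without model parameters. For random walks and white measurement noise, the optimal local error has order $\varepsilon^{5/24}$ under the conditions of Theorem 2. These results are theoretical. Flight validation, elastic cables, and optimal filtering with unknown anisotropic covariances remain open.

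## Appendix

### A. Proof of Lemma 3

With $\Xi=KB\Sigma_qB^\top K$, equation (5) gives
$$N_{ij}:=\langle\eta_i,\eta_j\rangle=\Sigma_p/m_0^2+b_i^\times\Xi(b_j^\times)^\top.$$
Fix $x$ and unit vectors $q,q_2$. For each $j\ge3$, choose $q_j$ perpendicular to $W_{j1}q$ and $W_{j2}q_2$. At this configuration, $T_j$ affects neither $q^\top\ddot a_1$ nor $q_2^\top\ddot a_2$. Define
$$
\begin{aligned}
\varphi&=q^\top W_{12}q_2, & k&=q_2^\top(I/m_2+W_{22})q_2,\\
\psi&=q^\top N_{12}q_2, & \chi&=q_2^\top(S_2+N_{22})q_2 .
\end{aligned}
$$
Under a force $fq$ at hook 1, the constraint of cable 2 gives
$$kT_2=q_2^\top(\eta_2-d_{p_2}/m_2)+f\varphi,$$
up to terms independent of $d$ and $f$. Substituting into $q^\top\ddot a_1$ yields
$$q^\top Wq=q^\top W_{11}q-\frac{\varphi^2}k,\qquad q^\top Nq=q^\top N_{11}q-\frac{2\varphi\psi}k+\frac{\varphi^2\chi}{k^2}.\tag{18}$$

(a) We have $b_1^\top W_{12}=b_1^\top/m_0$, so in particular $W_{12}\neq0$. Choose an attitude with $b_1$ parallel to $q$. Then $\varphi=q^\top q_2/m_0$ is zero for some $q_2$ and nonzero for others. The claim follows from (18).

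(b) Suppose $N-cW\equiv E$. By (18),
$$q^\top(N_{11}-cW_{11}-E)q+\frac{\varphi}{k^2}\big[\varphi(\chi+ck)-2\psi k\big]=0.$$
For each $q$ some $q_2$ makes $\varphi$ vanish. Hence, at every attitude,
$$N_{11}-cW_{11}=E.\tag{19}$$

Now take $q$ with $q^\top W_{12}\ne0$. Then $\varphi(\chi+ck)=2\psi k$ as homogeneous polynomials in $q_2$. Since $k$ is positive definite, $\psi$ vanishes wherever $\varphi$ does. So $\psi=\gamma\varphi$ for a scalar $\gamma$, and $\chi+ck=2\gamma k$. The last identity shows that $\gamma$ does not depend on $q$. Such $q$ are dense, so
$$N_{12}=\gamma W_{12}.\tag{20}$$

Multiplying (20) on the left by $b_1^\top$ gives $\Sigma_pb_1=\gamma m_0b_1$. As the attitude varies, $b_1$ takes every direction. Thus $\Sigma_p=\gamma m_0I$, with $\gamma$ constant. Applying (19) to $b_1$ gives $E=(\gamma-c)I/m_0$ in the same way.

Equations (19) and (20) now reduce to
$$b_1^\times(\Xi-cK)(b_1^\times)^\top=0,\qquad b_1^\times(\Xi-\gamma K)(b_2^\times)^\top=0.$$
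Take a unit vector $\omega\perp b_1,b_2$. Since $b_1,b_2\ne0$, it lies in the ranges of both $(b_1^\times)^\top$ and $(b_2^\times)^\top$. Therefore
$$c\,\omega^\top K\omega=\omega^\top\Xi\omega=\gamma\,\omega^\top K\omega.$$
For both payloads $\omega^\top K\omega>0$. Hence $\gamma=c$ and $E=0$. ∎

### B. Localization for Theorem 2

In a chart at $\xi^*$, differentiating (3) gives
$$d\ddot\xi=f\,dt+\sigma(\xi)\,d\mathsf w,\qquad\sigma=\Lambda\Sigma^{1/2}.\tag{21}$$
The drift $f$ is smooth in $(\xi,\dot\xi,\ddot\xi,d,u)$ and affine in $\dot u$. Every nonzero virtual motion does work against some disturbance, so $\Lambda$ is onto and $\sigma\sigma^\top\succ0$.

For part (a), choose a chart that includes $p_i$ among its coordinates. For part (b), choose a chart $\xi=(p,\theta)$ as follows. A covector annihilating all variations of $p$ consists of forces along the cables with zero total wrench. By hypothesis it is zero, so $p$ is a submersion at $\xi^*$. Since $(p,a_1,\dots,a_n)$ embeds $\mathcal Q$, we can complete $p$ to a chart using $\dim\mathcal X-n\ge1$ Cartesian hook coordinates $\theta$.

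Multiply $f$ by a compactly supported smooth cutoff equal to one on the states in $\mathcal K$. Extend $\sigma$ from the small neighborhood of $\xi^*$ to a smooth map that is constant outside a compact set, with $\sigma\sigma^\top$ uniformly positive definite. Replace any initial state outside $\mathcal K$ by a fixed one inside it.

The modified system agrees with the original on $\mathcal E$, so we work with it from now on. Its coefficients $f$ and $\sigma$ are bounded and Lipschitz, and all moments of its state are uniformly bounded on $[0,t_0]$. Since $\sigma(\xi)$ is $C^1$ in time, the stochastic integral in (21) can be integrated by parts. The closed-loop solution is therefore a deterministic function of the initial state and the paths $(\mathsf w,\mathsf n)$.

### C. Proof of Theorem 2(a)

Let $\sigma_i$ be the rows of $\sigma$ belonging to $p_i$, and put $C(t)=\sigma_i\sigma_i^\top(\xi(t))$. On $\mathcal E$ this equals (16).

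Write $\phi_k(t)=\phi((t-t_k)/h)$. Two integrations by parts and $\varepsilon=h^2$ give $Z_k=G_k+R_k$, where
$$
\begin{aligned}
G_k&=h^{-1/2}\sigma_i(\xi(t_k))\int\phi_k\,d\mathsf w+h^{3/2}\int\ddot\phi_k\,d\mathsf n_i^v,\\
R_k&=h^{-1/2}\int\phi_k\Big(f_i\,dt+\big[\sigma_i(\xi(t))-\sigma_i(\xi(t_k))\big]d\mathsf w\Big).
\end{aligned}
$$
Given the past at $t_k$, the vector $G_k$ is centered Gaussian with covariance $C(t_k)+c_\phi I$, where $c_\phi=\int(\phi'')^2$. The Burkholder inequality gives $\|R_k\|_{L^4}=O(h^{1/2})$.

The normalized Gram matrix of $1,k/M,(k/M)^2$ converges to the invertible Hilbert matrix. Hence $\sum w_k^2=O(1/M)$ and $\sum|w_k|=O(1)$. The error $\hat C-C(t_0)-c_\phi I$ is the sum of three terms, which we bound in $L^2$.

1. The term $\sum w_k(Z_kZ_k^\top-G_kG_k^\top)$ is $O(h^{1/2})$.
2. The term $\sum w_k(G_kG_k^\top-C(t_k)-c_\phi I)$, taken in chronological order, is a sum of martingale differences. It is $O(M^{-1/2})=O(h^{5/12})$.
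3. The term $\sum w_kC(t_k)-C(t_0)$ vanishes for quadratic polynomials. By (21) and the moment bounds, $\|\ddot C(t)-\ddot C(t')\|_{L^2}=O(|t-t'|^{1/2})$. Taylor expansion at $t_0-\tau$ bounds this term by $O(\tau^{5/2})=O(h^{5/12})$.

The total is $O(h^{5/12})=O(\varepsilon^{5/24})$.

On $\mathcal E$, the target matrix is $(s_i+c_\phi)I+\vartheta_iq_iq_i^\top$, with $|\vartheta_i|$ and $e_3^\top q_i$ bounded away from zero. When the matrix error is below a fixed threshold, the filter selects the correct eigenvalue and sign. Eigenvector perturbation [16] then gives
$$\|\hat q_i-q_i\|\le c\,\|\hat C-C(t_0)-c_\phi I\|.$$
Above the threshold, the same bound holds with a larger $c$, because $\|\hat q_i-q_i\|\le2$. Finally, the first term of (17) estimates $p_i(t_0)$ with $L^2$ error $O(h+\varepsilon h^{-1/2})=O(h)$. ∎

### D. Proof of Theorem 2(b)

We construct a second solution with the same measurements, a displaced hook, and almost the same law.

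**Construction.** Let $\delta=h^{5/12}=\varepsilon^{5/24}$, so that
$$\delta^2/\tau^5=\delta^2\tau/h=1.\tag{22}$$
Fix a smooth function $\psi$ that vanishes on $(-\infty,0]$ and has $\psi(1)=1$. Let $e_\theta$ be the coordinate direction of $\theta_1$. For $\lambda\in(0,1]$, set
$$b(t)=\lambda\delta\,\psi\big((t-t_0+\tau)/\tau\big)\,e_\theta,\qquad\xi'=\xi+b+e.$$
The error $e$ is zero up to time $t_0-\tau$, and afterwards solves
$$d\ddot e=-\Big(\frac{3\ddot e}h+\frac{3\dot e}{h^2}+\frac e{h^3}\Big)dt+\big[\sigma(\xi')-\sigma(\xi)\big]d\mathsf w.$$
On $[t_0-\tau,t_0]$, define
$$\kappa=\sigma(\xi')^\dagger\Big(f-f'+\dddot b-\frac{3\ddot e}h-\frac{3\dot e}{h^2}-\frac e{h^3}\Big),$$
and set $\kappa=0$ earlier. Put
$$\mathsf w'=\mathsf w+\int\kappa\,dt,\qquad\mathsf n'=\mathsf n-\varepsilon^{-1}\int(e_p,\dot e_p)\,dt.$$
Here $\sigma^\dagger=\sigma^\top(\sigma\sigma^\top)^{-1}$ is bounded, and $e_p$ is the $p$-component of $e$. The drift $f'$ is evaluated at $\xi'$ and its derivatives, at the original thrust, and at $d'=d(0)+\Sigma^{1/2}\mathsf w'$. This is a Lipschitz integral equation for $d'$, so everything is well defined.

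By substitution, $\xi'$ solves (21) with noise $\mathsf w'$. Since $b$ has no $p$-component, $\xi'$ and $\mathsf n'$ produce exactly the original $Y$, and hence the original thrust. Thus $\xi'$ is the closed-loop solution driven by $(\mathsf w',\mathsf n')$.

**Distance between the laws.** The scaled error $z=(e/h^2,\dot e/h,\ddot e)$ satisfies
$$dz=h^{-1}\mathcal Az\,dt+\big(0,0,[\sigma(\xi')-\sigma(\xi)]\,d\mathsf w\big),$$
where $\mathcal A$ is a fixed matrix with all eigenvalues equal to $-1$. Let $\Pi\succ0$ solve $\mathcal A^\top\Pi+\Pi\mathcal A=-I$. Itô's formula gives
$$\frac d{dt}\mathbb E[z^\top\Pi z]\le-h^{-1}\mathbb E\|z\|^2+c\big(\lambda^2\delta^2+h^4\,\mathbb E\|z\|^2\big).$$
Hence, for small $h$,
$$\mathbb E\|z\|^2\le c\lambda^2\delta^2h.\tag{23}$$

The drift added to $(\mathsf w,\mathsf n)$ has norm at most $c(1+\lambda\delta/\tau^3+\|z\|/h)$, and it acts for a time $\tau$. By (22) and (23), the expected integral of its square is at most $c(\tau+\lambda^2)$.

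We use the following entropy inequality [17]. If an adapted drift $\int U\,dt$ is added to a standard Brownian motion, the resulting law has relative entropy at most $\frac12\mathbb E\int\|U\|^2dt$ with respect to Wiener measure. Apply it conditionally on the initial state, and then use Pinsker's inequality. The joint laws of the initial state, measurements, and trajectory of the two solutions differ in total variation by at most
$$c(\lambda+\tau^{1/2}).\tag{24}$$

**Conclusion.** Fix an integer $J\ge3/\gamma$ and a number $\lambda_0\in(0,1/J]$. Carry out the construction with $\lambda=j\lambda_0$, for $j=1,\dots,J$. Any estimate $\hat\theta_1$ takes the same value for all these solutions.

Let $\mathcal G$ be the event $|\hat\theta_1-\theta_1(t_0)|\le\lambda_0\delta/4$, and let $\mathcal G_j$ be the corresponding event for solution $j$. By (23), each $e(t_0)/\delta$ tends to zero in $L^2$. So the $\mathcal G_j$ are disjoint outside an event of probability $o(1)$. Comparing each $\mathbb P(\mathcal G_j)$ with $\mathbb P(\mathcal G)$ by (24) and averaging gives
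$$\mathbb P(\mathcal G)\le1/J+cJ\lambda_0+o(1),$$
uniformly in the estimator and the controller.

Choose $\lambda_0$ so that $cJ\lambda_0\le\gamma/3$, and then take $\varepsilon$ small. On $\mathcal E$, $\theta_1$ is a Cartesian coordinate of a hook. The claim follows with $c_\gamma=\lambda_0/4$. ∎
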